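# A Sharp Spectral Criterion for the Active Set Estimate of the Modified Polak–Ribière–Polyak Method to Settle

Claude

*Autonomous unpublished manuscript*

**Abstract** The active set modified Polak–Ribière–Polyak method of Cheng and Li guesses the active bounds by a test with a parameter $a>0$. We ask whether the guess eventually stops changing when strict complementarity fails. We consider strictly convex quadratic objectives, and trial steps smaller than one and than the reciprocal of the largest Hessian eigenvalue. The guess settles for all such steps and all problems with eigenvalues in a given open interval if and only if that interval contains no number strictly between $1$ and $1/a$. Otherwise, for steps not exceeding $a$, it can change forever from an open set of starting points, with two variables and condition number arbitrarily close to one. For $a<1$ and a small line search constant, the sequence of guesses can be chaotic.

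**Keywords** Bound constrained optimization · Active set identification · Degeneracy · Conjugate gradient method

## 1 Introduction

Active set methods for bound constrained optimization guess which variables lie at their bounds and apply an unconstrained method to the others. Their local analysis usually starts when the guess stops changing. It is therefore important to know whether this happens.

In [1], Facchinei, Júdice, and Soares introduced an estimate that compares the distance to a bound with a multiple $a$ of the gradient. They proved that it is exact near a stationary point satisfying strict complementarity. Estimates of this type are used in [2–4]. Cheng and Li [5] combined the estimate with a three-term Polak–Ribière–Polyak (PRP) direction, studied global convergence, and chose $a=10^{-6}$ by experiment.

For gradient projection, finite identification goes back to Bertsekas [6], and Nutini, Schmidt, and Hare [7] bound the identification time in terms of the strict complementarity margin. Without strict complementarity, the estimate eventually lies between the strongly active set and the active set [2]. Fadili, Malick, and Peyré [8] prove such inclusions for a large class of problems, and Díaz et al. [9] study degenerate identification for primal-dual methods. The inclusions do not say whether the estimate keeps moving between the two sets. The closest result that we know is due to Langlois, Onwunta, and Darbon [10], who show that a continuous-time trajectory for convex quadratic programming has finitely many breakpoints. It does not apply to the method of [5], which is discrete and whose direction is discontinuous inside the box when $a\ne1$.

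In this paper, we answer the question for strictly convex quadratics and short trial steps. The answer depends on the position of the Hessian spectrum relative to the interval between $1$ and $1/a$, and both endpoints are sharp. We also show that the inclusions above cannot be improved for this method: every set that they allow can occur infinitely often in one run.

Section 2 recalls the method and states the criterion. Section 3 proves sufficiency. Section 4 proves necessity and describes the chaotic behavior.

## 2 Motivation and Properties

We use the Euclidean norm, write $P_\Omega$ for the projection onto $\Omega$, and denote subvectors by index sets. The letter $C$ denotes positive constants independent of the iteration. Consider
$$\min f(x):=\tfrac12x^TAx+b^Tx,\qquad x\in\Omega:=\{x\in\mathbb R^n:l\le x\le u\},\tag{1}$$
where $A$ is symmetric positive definite and $l<u$. Let $g:=\nabla f$, and let $\bar x$ be the solution. An index $i$ is *degenerate* if $\bar x_i$ is at a bound and $g_i(\bar x)=0$.

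For a constant $a>0$, the estimate of [1] at $x^k$ consists of
$$L^k:=\{i:x_i^k\le l_i+ag_i^k\},\qquad U^k:=\{i:x_i^k\ge u_i+ag_i^k\},$$
and the set $F^k$ of the remaining indices. We say that it *settles* if $(L^k,F^k,U^k)$ is constant for all large $k$.

Define the restart direction by
$$\hat d_i^k:=l_i-x_i^k\ \ (i\in L^k),\qquad \hat d_i^k:=u_i-x_i^k\ \ (i\in U^k),\qquad \hat d_i^k:=-g_i^k\ \ (i\in F^k).$$
Let $G:=\{i\in F^k:l_i<x_i^k<u_i\}$ and $y:=g^k-g^{k-1}$. The direction $d^k$ of [5] equals $\hat d^k$, except that, if $k>0$ and $\|g_G^{k-1}\|>\epsilon$,
$$d_G^k:=-g_G^k+\frac{((g_G^k)^Ty_G)\,d_G^{k-1}-((g_G^k)^Td_G^{k-1})\,y_G}{\|g_G^{k-1}\|^2}.\tag{2}$$
The last term is orthogonal to $g_G^k$ and vanishes with it. Hence
$$\|d^k\|\ge\|\hat d^k\|,\qquad -(g^k)^Td^k\ge\min\{1,1/a\}\|\hat d^k\|^2.\tag{3}$$

**Algorithm 2.1** (Cheng and Li [5])

- Step 0. Choose $x^0\in\Omega$, $a,\epsilon>0$ and $\beta,\rho,\delta\in\,]0,1[$. Set $k:=0$.
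- Step 1. Compute $d^k$.
- Step 2. Let $\alpha_k$ be the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with $f(P_\Omega(x^k+\alpha d^k))\le f(x^k)-\delta\alpha^2\|d^k\|^2$.
- Step 3. Set $x^{k+1}:=P_\Omega(x^k+\alpha_kd^k)$, increase $k$ and return to Step 1.

**Remark 2.1** We omit the stopping test. The update is printed in [5] without the projection. We take the point tested in Step 2, which keeps the iterates feasible. The two updates coincide when $d^k=\hat d^k$ and $\beta\le a$.

The following theorem adapts the argument of [5, Sect. 3] to account for the projection.

**Theorem 2.1** *We have $x^k\to\bar x$, and $d^k=\hat d^k$ for all large $k$. Moreover, $\inf_k\alpha_k>0$.*

*Proof* Suppose that $\alpha\le1$ and that the projection shortens component $i$ of the step $\alpha d^k$. Then $i\in F^k$. This increases the linear term of $f$ only if $-g_i^k$ points toward the bound that is reached, and then $a|g_i^k|\le\alpha|d_i^k|$. Therefore
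$$f(P_\Omega(x^k+\alpha d^k))-f(x^k)\le\alpha(g^k)^Td^k+\alpha^2\|d^k\|^2\left(1/a+\|A\|/2\right).$$
If $d^k=0$, then $\alpha_k=\beta$. Otherwise (3) gives
$$\alpha_k\ge\min\{\beta,\ \|\hat d^k\|^2/(C\|d^k\|^2)\}.\tag{4}$$

Step 2 implies $\alpha_k\|d^k\|\to0$, and (2) gives $\|d^k\|\le C+C\alpha_{k-1}\|d^{k-1}\|^2$. Hence $\{d^k\}$ is bounded, and (3), (4) yield $\hat d^k\to0$. Each component of $P_\Omega(x^k-ag^k)-x^k$ equals $\hat d_i^k$ or $a\hat d_i^k$. So every accumulation point is stationary, and $x^k\to\bar x$.

For large $k$, the set $F^k$ contains only indices with $g_i(\bar x)=0$. Then $\|g_G^{k-1}\|\le\epsilon$ eventually, so $d^k=\hat d^k$. The last assertion follows from (4). □

To motivate the criterion, take a degenerate index on the threshold $x_i-l_i=ag_i$. A restart step multiplies $x_i-l_i$ by $1-\alpha$ if the index is treated as active, and by $1-\alpha/a$ if it is treated as free. A mixture of these factors can keep pace with a mode contracting by $1-\alpha\lambda$ when $\lambda$ lies between $1$ and $1/a$. This is a discrete analogue of a sliding motion [11]. Accordingly, let
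$$W_a:=\,]\min\{1,1/a\},\ \max\{1,1/a\}[.$$
In particular, $W_1=\emptyset$. Let $\mathcal Q(\mu,\Lambda)$ be the class of problems (1), of any dimension, whose Hessian eigenvalues all lie in $]\mu,\Lambda[$.

**Theorem 2.2** *Fix $a,\epsilon,\rho,\delta$ and $0\le\mu<\Lambda<\infty$. Call $\beta\in\,]0,1[$ admissible if $\beta\Lambda\le1$. The following are equivalent.*

(i) *$]\mu,\Lambda[\,\cap\, W_a=\emptyset$.*

(ii) *For every admissible $\beta$, the estimate settles on every problem in $\mathcal Q(\mu,\Lambda)$, from every starting point.*

(iii) *For some admissible $\beta\le a$, the estimate settles on every two-variable problem in $\mathcal Q(\mu,\Lambda)$, from every starting point.*

Clearly (ii) implies (iii). The other implications follow from Theorems 3.1 and 4.1.

## 3 Convergence Analysis of the Estimate

In this section, we make the following assumption.

**Assumption 3.1** We have $\beta\|A\|<1$, and one of the following holds:
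$$a=1,\qquad A\prec\min\{1,1/a\}I,\qquad A\succ\max\{1,1/a\}I.$$

We first rescale the tail of the iteration. Let $D$ be the set of degenerate indices, and let $E:=\{i:l_i<\bar x_i<u_i\}$. By changing signs of variables, assume $\bar x_D=l_D$.

Discard finitely many iterations, using Theorem 2.1, and put $\pi_k:=\prod_{j<k}(1-\alpha_j)$. Indices outside $D\cup E$ are now always estimated active, so $(x_i^k-\bar x_i)/\pi_k$ is constant for them. Put
$$\xi^k:=\frac{(x^k-\bar x)_{D\cup E}}{\pi_k},\qquad \gamma_k:=\frac{\alpha_k}{1-\alpha_k},\qquad\kappa:=\frac1a-1,$$
and let $M$ be the principal submatrix of $A-I$ on $D\cup E$. Then $g_{D\cup E}^k=\pi_k(\xi^k+r^k)$, where $r^k:=M\xi^k+c$ for a constant vector $c$. We have $\xi_D^k\ge0$ and
$$\xi_i^{k+1}=\begin{cases}\xi_i^k-\gamma_kr_i^k,&i\in E,\\ \xi_i^k,&i\in D,\ r_i^k\ge\kappa\xi_i^k,\\ \max\{\xi_i^k-\gamma_kr_i^k,\,0\},&i\in D,\ r_i^k<\kappa\xi_i^k.\end{cases}\tag{5}$$
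Moreover, $0<\gamma_-\le\gamma_k\le\gamma_+$ with $\gamma_+M\prec I$, and
$$\kappa=0,\quad\text{or}\quad M\prec\min\{0,\kappa\}I,\quad\text{or}\quad M\succ\max\{0,\kappa\}I.\tag{6}$$
We call any system with these properties a *model*.

An index in the second case of (5) is *held*; this corresponds to $i\in L^k$. An index in the third case is *cut* if $\xi_i^{k+1}=0$. All other indices are *moving*, and they form a set $J^k\supseteq E$. A cut requires $\xi_i^k\le\gamma_kr_i^k<\gamma_k\kappa\xi_i^k$, and hence
$$\xi_i^k>0,\qquad\gamma_k\kappa>1.\tag{7}$$
We must show that the held set of every model is eventually constant.

**Lemma 3.1** *If the held set of some model changes infinitely often, then there is a model with $D\ne\emptyset$ such that:*

(H1) *each $i\in D$ is infinitely often in $J^k$ and infinitely often outside $J^k$;*

(H2) *no eigenvector of $M$ vanishes on $D$.*

*Proof* Choose a model with infinitely many changes that minimizes $2|D|+|E|$.

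Suppose that $i\in D$ moves only finitely often. By (7), it is afterwards cut at most once, and is then held forever. We can delete it and absorb its constant value into $c$. If $i\in D$ is eventually always moving, we can transfer it to $E$.

If an eigenvector vanishes on $D$, an orthogonal change of the variables in $E$ makes it a coordinate vector. That coordinate does not influence the others and can be deleted.

Each operation produces a smaller model with infinitely many changes, which is impossible. □

The next lemma is a Łojasiewicz argument for the Rayleigh quotient. The idea is standard; compare [12, 13].

**Lemma 3.2** *Let $M$ be symmetric and $y^k\ne0$. Put $\nu_k:=(y^k)^TMy^k/\|y^k\|^2$ and $s^k:=(M-\nu_kI)y^k$. Suppose that $y^{k+1}$ is a positive multiple of $y^k+v^k$, where $\|v^k\|\le C\|y^k\|$. For complementary index sets $P,Z$, depending on $k$, put*
$$e_k:=\|v^k\|^2+\|s_P^k\|^2+\|y_Z^k\|^2+|(y_Z^k)^Ts_Z^k|.$$
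*Suppose that, for some $c_0>0$, $\theta\in\,]0,1[$ and all large $k$,*
$$2(v^k)^Ts^k+(v^k)^T(M-\nu_kI)v^k\le-c_0e_k+C\theta^k\|y^k\|^2.\tag{8}$$
*Then $y^k/\|y^k\|$ converges and $e_k/\|y^k\|^2\to0$.*

*Proof* Normalize $\|y^k\|=1$. The left side of (8) equals $(\nu_{k+1}-\nu_k)\|y^k+v^k\|^2$. Either the right side is at most $-c_0e_k/2$, or $e_k=O(\theta^k)$ and $\|y^k+v^k\|\ge1/2$ for large $k$. In both cases,
$$\nu_{k+1}\le\nu_k-c_1e_k+C_1\theta^k$$
with positive constants $c_1,C_1$. Thus the bounded sequence $\nu_k$ has a limit $\bar\nu$.

Put $S:=M-\bar\nu I$. Dropping superscripts, we have
$$\nu_k-\bar\nu=y_P^TS_{PP}y_P+2y_Z^T(Sy)_Z-y_Z^TS_{ZZ}y_Z.$$
There are finitely many symmetric matrices $S_{PP}$, so $|y_P^TS_{PP}y_P|\le C\|S_{PP}y_P\|^2$. Since $Sy=s+(\nu_k-\bar\nu)y$, we obtain
$$|\nu_k-\bar\nu|\le Ce_k+C(\nu_k-\bar\nu)^2.$$
Hence $|\nu_k-\bar\nu|\le Ce_k$ for large $k$.

The numbers $n_k:=\nu_k-\bar\nu+(C_1+1)\theta^k/(1-\theta)$ therefore decrease to zero and satisfy
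$$n_k-n_{k+1}\ge c_1e_k+\theta^k\ge n_k/C.$$
Thus $n_k$ and $e_k$ decay geometrically. In particular $\sum\|v^k\|<\infty$, so the unit vectors $y^k$ converge. □

We now exclude the three cases of (6). Within a single step, we often omit the index $k$.

**Lemma 3.3** *No model with $D\neq\emptyset$ and $\kappa=0$ satisfies* (H1) *and* (H2).

*Proof* There are no cuts, by (7). We apply Lemma 3.2 to the velocities $y^k:=(\xi^{k+1}-\xi^k)/\gamma_k$. They satisfy
$$y_E=-r_E,\qquad y_i=\max\{-r_i,0\}\ \ (i\in D),\qquad r^{k+1}=r^k+\gamma_kMy^k.\tag{9}$$
If $y^k=0$, the sequence is constant from then on, contrary to (H1).

Put $h:=\gamma/(1-\gamma\nu)$, which is bounded above and away from zero, and $v:=y^{k+1}/(1-\gamma\nu)-y$. By (9):

- $v_i=-hs_i$ for $i\in E$;
- $v_i=\max\{-hs_i,-y_i\}$ for $i\in D$ with $y_i>0$;
- $0\le v_i\le\max\{-hs_i,0\}$ for $i\in D$ with $y_i=0$.

Hence $-v_is_i\ge v_i^2/h$ for every $i$. Since $M-\nu I\prec(1/\gamma-\nu)I=I/h$, the left side of (8) is at most $v^Ts$.

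Take $P:=\{i:v_i=-hs_i\}\supseteq E$. For $i\notin P$, either $y_i=0$ or $y_i=-v_i$. Thus $e_k\le-Cv^Ts$, and (8) holds.

Let $\bar y$ and $\bar\nu$ be the limits of $y^k/\|y^k\|$ and $\nu_k$. Then $(M\bar y-\bar\nu\bar y)_E=0$. Each $i\in D$ is held infinitely often, so $\bar y_D=0$. By (H2), $(M\bar y)_i\ne0$ for some $i\in D$. By (9), $r_i^k$ is then eventually monotone, so its sign is eventually constant. This contradicts (H1). □

For the other cases, let $\Psi(\xi):=\frac12\xi^TM\xi+c^T\xi$. Each component of $\xi^{k+1}-\xi^k$ lies between $0$ and $-\gamma_kr_i^k$. Since $\gamma_kM\prec I$,
$$\Psi(\xi^{k+1})\le\Psi(\xi^k)-\frac{\|\xi^{k+1}-\xi^k\|^2}{2\gamma_k}.\tag{10}$$

**Lemma 3.4** *Suppose that* (H1) *holds, $\kappa\ne0$, $M$ is definite and $\{\xi^k\}$ is bounded. Then, after a translation of the variables in $E$, we have $c=0$ and $\xi^k\to0$.*

*Proof* By (10), $\xi^{k+1}-\xi^k\to0$, so $r_{J^k}^k\to0$. We claim that $\xi_i^k\to0$ along the iterations with $i\notin J^k$. This is clear for cuts.

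If $i$ is held at iteration $k$, let $j<k$ be the last iteration at which it was not held. Then $\xi_i^k=\xi_i^{j+1}$, and $j\to\infty$ by (H1). If $i$ was cut at $j$, this value is zero. Otherwise $r_i^j\to0$, while
$$r_i^j-\kappa\xi_i^j<0\le r_i^{j+1}-\kappa\xi_i^{j+1}.$$
The two expressions differ by $o(1)$, so both tend to zero. Since $\kappa\ne0$, the claim follows.

Every accumulation point thus satisfies $r_J=0$ and $\xi_i=0$ for $i\notin J$, for some $J$. There are finitely many such points, because $M$ is definite. As the steps tend to zero, $\xi^k$ converges to one of them, say $\bar\xi$. By (H1), $\bar\xi_D=0$ and $M\bar\xi+c=0$. Replace $\xi^k$ by $\xi^k-\bar\xi$. □

After this translation, (H1) with $D\neq\emptyset$ implies $\xi^k\ne0$ for all $k$, because zero is a fixed point.

**Lemma 3.5** *No model with $D\ne\emptyset$, $\kappa\ne0$ and $M\prec\min\{0,\kappa\}I$ satisfies* (H1) *and* (H2).

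*Proof* If $\{\xi^k\}$ were bounded, Lemma 3.4 would make $\Psi(\xi^k)$ negative, nonincreasing and convergent to zero. So it is unbounded, and (10) gives $\Psi(\xi^k)\to-\infty$. Hence $\|\xi^k\|\to\infty$, and $-\Psi(\xi^k)$ is comparable to $\|\xi^k\|^2$.

Put $\omega:=\min\{0,\kappa\}-\lambda_{\max}(M)>0$. For $i\notin J$ we have $r_i\ge\min\{0,\kappa\}\xi_i$. Therefore
$$\min\{0,\kappa\}\|\xi\|^2-\|\xi\|\|r_J\|\le\xi^Tr\le\lambda_{\max}(M)\|\xi\|^2+\|c\|\|\xi\|,$$
so $\|r_J\|\ge\omega\|\xi\|-\|c\|$. By (10), $-\Psi(\xi^k)$ grows geometrically. Thus $\|c\|\le C\theta^k\|\xi^k\|$ for large $k$, with some $\theta<1$.

We apply Lemma 3.2 with $y=\xi$ and $P=J$. Put
$$h:=\frac{\gamma}{1-\gamma\nu},\qquad v:=\frac{\xi^{k+1}}{1-\gamma\nu}-\xi,\qquad\tilde s:=r-\nu\xi=s+c.$$
Here $\nu\le-\omega$ and $h|\nu|<1$. By (5):

- a moving index has $v_i=-h\tilde s_i$;
- a cut index has $v_i=-\xi_i$ and $\tilde s_i\ge\xi_i/h$;
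- a held index has $v_i=-h|\nu|\xi_i$ and $\tilde s_i\ge(\kappa-\nu)\xi_i$.

Since $1/h=1/\gamma-\nu$, in each case
$$-v_i\tilde s_i\ge(\lambda_{\max}(M)-\nu+\omega)\,v_i^2.$$
So the left side of (8) is at most $v^T\tilde s-2v^Tc$. Moreover, $\xi_i\le C|v_i|$ for $i\in Z$. Hence each of $\|v\|^2$, $\|\tilde s_P\|^2$, $\|\xi_Z\|^2$ and $|\xi_Z^T\tilde s_Z|$ is at most $-Cv^T\tilde s$. The terms involving $c$ are $O(\theta^k\|\xi\|^2)$, and (8) follows.

By Lemma 3.2 and (H1), the limit $\bar y$ of $\xi^k/\|\xi^k\|$ satisfies $M\bar y=\bar\nu\bar y$ and $\bar y_D=0$. This contradicts (H2). □

In the last case, held variables can increase the Rayleigh quotient. We use a different quotient, built from the switching test.

**Lemma 3.6** *No model with $D\ne\emptyset$, $\kappa\ne0$ and $M\succ\max\{0,\kappa\}I$ satisfies* (H1).

*Proof* By (10), $\{\xi^k\}$ is bounded. By Lemma 3.4, we may assume $c=0$ and $0\ne\xi^k\to0$. There are no cuts, since $\kappa<\lambda_{\max}(M)<1/\gamma_k$.

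If $\kappa<0$, every moving $i\in D$ has $r_i<0$. Thus $\xi_i^k$ is nonnegative, nondecreasing and eventually positive. This contradicts $\xi^k\to0$.

Let $\kappa>0$. Put $K:=M-\kappa I\succ0$, $\|z\|_K^2:=z^TKz$ and $w:=K\xi$. The moving set at $\xi$ is $J(\xi)=E\cup\{i\in D:w_i<0\}$. Define
$$q_i(\xi):=\begin{cases}w_i^2+2\kappa\xi_iw_i,&i\in J(\xi),\\0,&\text{otherwise},\end{cases}\qquad Q(\xi):=\sum_iq_i(\xi)-\kappa\|\xi\|_K^2.$$
For $0\le p\le\lambda_{\max}(M)$, put $h:=\gamma/(1-\gamma p)$ and
$$\xi':=\frac{\xi^{k+1}}{1-\gamma p}=\xi+v,\qquad v=h(p\xi-r_J),$$
where $r_J$ is extended by zeros. We claim that
$$Q(\xi')-p\|\xi'\|_K^2\le Q(\xi)-p\|\xi\|_K^2-\|v\|_K^2/h.\tag{11}$$

Write $w':=w+Kv$. For $i\in J(\xi)$, we have $q_i(\xi')\le w_i'^2+2\kappa\xi_i'w_i'$, because $\xi_D'\ge0$. As $r=w+\kappa\xi$, this gives
$$q_i(\xi')-q_i(\xi)\le2r_i(Kv)_i+(Kv)_i^2+2\kappa v_iw_i'.$$
For a held index, $w_i\ge0$ and $0\le v_i\le\xi_i'$. Considering the two signs of $w_i'$ separately gives
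$$q_i(\xi')-q_i(\xi)\le(Kv)_i^2+2\kappa v_iw_i'.$$
Sum these inequalities, substitute $r_J=p\xi-v/h$, and subtract $(\kappa+p)(\|\xi'\|_K^2-\|\xi\|_K^2)$. The terms in $\xi^TKv$ cancel. The change in $Q-p\|\cdot\|_K^2$ is thus at most
$$\|Kv\|^2+(\kappa-p-2/h)\|v\|_K^2\le(1/\gamma-p-2/h)\|v\|_K^2=-\|v\|_K^2/h.$$
This proves (11).

Taking $p=0$ shows that $Q(\xi^k)$ is nonincreasing. Its limit is zero, so $Q(\xi^k)\ge0$. Also,
$$Q(\xi)\le\|K\xi\|^2+\kappa\|\xi\|_K^2\le\lambda_{\max}(M)\|\xi\|_K^2.$$
We may therefore take $p=p_k:=Q(\xi^k)/\|\xi^k\|_K^2$ in (11). It follows that $p_k$ decreases to some $\bar p\ge0$ and that $v^k=o(\|\xi^k\|)$. Equivalently,
$$r_{J^k}^k=\bar p\,\xi^k+o(\|\xi^k\|).\tag{12}$$

Since $0\le Q(\xi)=\|r_J\|^2-\kappa^2\|\xi_J\|^2-\kappa\|\xi\|_K^2$, we have $\bar p>0$. By (12), the held components are then $o(\|\xi^k\|)$, and $(\xi^k)^TM\xi^k/\|\xi^k\|^2\to\bar p$. Hence $\bar p>\kappa$. Again by (12),
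$$\|\xi^{k+1}\|=(1-\gamma_k\bar p+o(1))\|\xi^k\|.$$

On the other hand, (5) gives $\xi_i^{k+1}\ge(1-\gamma_k\kappa)\xi_i^k$ for $i\in D$, and $\xi_i^k>0$ once $i$ has moved. Thus $\xi_i^k/\|\xi^k\|\to\infty$, which is impossible. □

Lemmas 3.1, 3.3, 3.5 and 3.6 show that the held set of every model is eventually constant. The nondegenerate indices settle because $x^k\to\bar x$. We have proved the following theorem.

**Theorem 3.1** *Under Assumption 3.1, the estimate generated by Algorithm 2.1 settles from every starting point.*

## 4 Counterexamples

In this section, we take $\Omega=[0,1]\times[-1,1]$ and $b=0$. Then $\bar x=0$, and index 1 is degenerate. We start in a level set so small that $\|g\|\le\epsilon$ on it, and that only the bound $x_1\ge0$ affects the estimate or the projection. Thus $d^k=\hat d^k$ throughout. Every feasible ray from the origin contains such starting points.

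**Theorem 4.1** *Let $\lambda\in W_a$, $\beta\le a$ and $\beta\lambda<1$. Put*
$$A=\begin{pmatrix}\lambda&\pm\eta\\ \pm\eta&\lambda\end{pmatrix},$$
*with the upper sign if $a<1$ and the lower sign if $a>1$. For all small $\eta>0$, the estimate fails to settle from a nonempty open set of starting points.*

*Proof* For $x_2>0$, put $t:=x_1/(\eta x_2)$ and $\tau:=a/|1-a\lambda|$. We have $g_1=\eta x_2(\lambda t\pm1)$. A step of length $\alpha\le\beta$ multiplies $x_2$ by
$$R:=1-\alpha\lambda\mp\alpha\eta^2t.$$
The projection is inactive because $\alpha\le a$. Hence $t$ is mapped to
$$T(t)=\begin{cases}(1-\alpha)t/R,&1\in L^k,\\ t\mp\alpha(1-\eta^2t^2)/R,&1\in F^k.\end{cases}\tag{13}$$

Let $a<1$, so that $1<\lambda<1/a$. Then $1\in L^k$ exactly when $t\le\tau$. Put $q:=(1-\beta)/(1-\beta\lambda)>1$ and $H:=\,]0,2q\tau]$. For small $\eta$, we have $\eta t\le1/2$ and $(1-\alpha\lambda)/2\le R\le1$ on $H$. Consequently,
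$$(1+\alpha(\lambda-1))t\le T(t)\le2qt\quad(t\le\tau),\qquad0<T(t)\le t-3\alpha/4\quad(t>\tau).$$
Positivity in the second case follows from $x_1>ag_1\ge\alpha g_1$. Thus $H$ is invariant. Since $\inf\alpha_k>0$, no orbit in $H$ stays on one side of $\tau$.

Let $a>1$, so that $1/a<\lambda<1$. Then $1\in L^k$ exactly when $t\ge\tau$. For small $\eta$,
$$0<T(t)\le(1-\alpha(1-\lambda))t\quad(t\ge\tau),\qquad T(t)\ge t+3\alpha/4\quad(0\le t<\tau).$$
Again, every orbit crosses $\tau$ infinitely often. □

The eigenvalues $\lambda\pm\eta$ are arbitrarily close to $\lambda$. This completes the proof of Theorem 2.2.

We next describe the possible sequences of estimates. From now on, assume
$$a<1,\qquad\delta\beta^2\le\tfrac12\min\{a,\beta\}.\tag{14}$$
For the values $a=10^{-6}$ and $\delta=10^{-4}$ used in [5], this allows every $\beta\le0.07$.

If (14) holds and $\beta\|A\|<1$, the first trial step along $\hat d$ is accepted. Indeed, each component of $s:=P_\Omega(x+\beta\hat d)-x$ satisfies $-g_is_i\ge s_i^2/\beta$ and $-g_is_i\ge\min\{a,\beta\}\hat d_i^2$. Therefore
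$$f(x)-f(x+s)\ge-\tfrac12g^Ts\ge\delta\beta^2\|\hat d\|^2.$$

The *itinerary* of a run is the binary sequence whose $k$th entry is $0$ if $1\in L^k$, and $1$ otherwise. We use the following known result [14, 15]. Let $X\subseteq\{0,1\}^{\mathbb N}$ be closed and shift invariant, and suppose that its number of words of length $N$ grows exponentially. Then there is a set $S\subseteq\mathbb N$ of positive density such that every map $S\to\{0,1\}$ extends to an element of $X$.

**Theorem 4.2** *In Theorem 4.1, assume also (14). For all small $\eta>0$, the following hold.*

(i) *Distinct initial values $t\in H$ have distinct itineraries, and the number of itinerary prefixes of length $N$ grows exponentially.*

(ii) *For the direct sum of $m$ copies of the problem, there is a set of iterations of positive density at which the estimate on the $m$ degenerate indices can be prescribed arbitrarily by the choice of $x^0$. In particular, all $2^m$ subsets of these indices can occur infinitely often as $L^k$ in one run.*

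*Proof* Now $\alpha=\beta$ in (13). The first branch has derivative at least $q$. The second has derivative
$$\frac{(1-\beta\lambda)^2-\beta^2\eta^2}{R^2}\ge1-\frac{\beta^2\eta^2}{(1-\beta\lambda)^2}.$$
It is used at most $1+8q\tau/(3\beta)$ times in succession, a bound independent of $\eta$. Thus, for small $\eta$, there is $\chi>1$ such that the derivative of $T^N$ along any orbit is at least $\chi^N/C$.

The initial values with a given prefix of length $N$ form an interval, since both branches are continuous and increasing. Its length is at most $C\chi^{-N}$. These intervals cover $H$, which proves (i).

Let $X$ be the closure of the set of itineraries. Each element of $X$ determines nested prefix intervals whose closures shrink to a point. If the element is not an itinerary, this point is an endpoint of a prefix interval. There are countably many endpoints. Each lies in the closures of at most three intervals of a given prefix length, and so corresponds to at most three elements of $X$. Hence all but countably many elements of $X$ are itineraries.

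Take $S$ from the result quoted above, and let $S'$ consist of every second element of $S$. Each map $S'\to\{0,1\}$ has uncountably many extensions in $X$, so one of them is an itinerary. In the direct sum, the step is always $\beta$, so the copies evolve independently. Choosing their initial values separately proves (ii). □

When the step exceeds $a$, there is a problem with no restriction at all on the itinerary.

**Theorem 4.3** *Assume (14) and $a<\beta$. There is a two-variable problem (1) with $\beta\|A\|<1$ on which every binary sequence is the itinerary of some run.*

*Proof* Put $\tau:=a/(1-a)$ and $\gamma:=\beta/(1-\beta)>\tau$. Choose $\lambda\in\,]1,1/\beta[$ so close to $1/\beta$ that $q:=(1-\beta)/(1-\beta\lambda)$ satisfies $q\tau\ge2\gamma$. Take
$$A=\begin{pmatrix}1&\eta\\ \eta&\lambda\end{pmatrix}.$$
For small $\eta>0$, we have $A\succ0$, $\beta\|A\|<1$, and $R:=1-\beta\lambda-\beta\eta^2t>0$ on $[0,2\gamma]$.

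With $t=x_1/(\eta x_2)$, index 1 is estimated active exactly when $t\le\tau$. The iteration becomes
$$T(t)=\frac{(1-\beta)t}{R}\ \text{ on }I_0:=[0,\tau],\qquad T(t)=\frac{(1-\beta)(t-\gamma)}{R}\ \text{ on }I_1:=[\gamma,2\gamma].$$
Each branch is continuous, vanishes at the left endpoint, and is at least $2\gamma$ at the right endpoint. So each image contains $I_0\cup I_1$.

For any binary sequence $(\sigma_k)$, the sets $\{t:T^k(t)\in I_{\sigma_k}\text{ for }k\le N\}$ are therefore nonempty, compact and nested. A point of their intersection has the required itinerary. □

## 5 Conclusions

For strictly convex quadratic problems and trial steps $\beta<\min\{1,1/\|A\|\}$, we have characterized the spectral intervals on which the estimate of the active set modified PRP method always settles. They are those that avoid the interval between $1$ and $1/a$. Thus $a=1$ is the only constant that guarantees settling for all such problems and steps. For $a=10^{-6}$, the interval to be avoided is $]1,10^6[$. The iterates converge in all our examples; only the estimate fails to do so.

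For a single fixed $\beta>a$, Theorem 3.1 gives a sufficient condition and Theorem 4.3 gives a failure, but we have not determined the exact boundary between them. Nonquadratic objectives and longer trial steps are not covered.
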